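# A square-root degree threshold for single-round matching in random bipartite graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data center schedulers that pair senders with receivers in one notify–request–grant exchange leave many hosts idle, even when a near-perfect matching exists. Mohanty et al. asked whether any single-round algorithm can close this gap. This article shows that, for $D$-out random graphs with $N$ senders and $N$ publicly numbered receivers, the answer changes at degree $\sqrt N$. If $D/\sqrt N\to\infty$, a relay algorithm with $k+1$ notifications per sender matches a fraction at least $1-10e^{-k/4}-o(1)$ of the hosts, and letting $k$ grow slowly closes the gap. If $D/\sqrt N\to0$, no algorithm with a bounded number of notifications per sender asymptotically matches more than 99%. The main theorem allows unlimited messages, computation and shared randomness. If $D\le N^{1/2-c}$ for a fixed $c>0$, every single-round algorithm that must work for all assignments of sender addresses from a space of size $N^3$ leaves a constant fraction unmatched. This bound holds in a regime where neighborhoods are far from being trees.

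## I. Introduction

Matching-based transport protocols for data center networks (DCNs) decide who may transmit by exchanging control messages between hosts. Every exchange adds delay, so it matters how large a matching one round can produce.

Mohanty et al. [1] studied this question on random graphs. Their two-choice greedy algorithm, 2CGS, matches about 73% of the hosts, against 63% for uniform selection. The maximum matching, however, approaches 100% as the degree grows. They left open whether *any* single-round decentralized algorithm can close the gap.

We show that the answer depends on how the degree compares with the size of the network. Above degree $\sqrt N$, a few short messages per sender suffice. Polynomially below it, unlimited messages do not help, provided that the algorithm cannot rely on a fixed list of sender addresses. On the polynomial scale, the gap therefore persists until the graph is so dense that every sender could learn all of it in one round.

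### A. Related Work

The message pattern comes from parallel iterative matching [2] and its DCN adaptation dcPIM [3]. The analysis in [1] treats particular selection rules, and its asymptotic results keep the mean degree fixed. Censor-Hillel, Dudeja and Giakkoupis [4] obtain a constant-factor approximation in two message rounds on random subgraphs of a known graph. Ahmadian, Cohen and Roghani [5] let each request report $k$ edges to a central coordinator. Our relay algorithm has no coordinator. It solves small blocks separately, an idea familiar from parallel matching [6], and it does so using only edges of the input graph.

The closest lower bounds use round elimination [7]. Khoury and Schild [8] showed that any fixed number of rounds leaves a constant fraction of a regular tree unmatched. Khoury, Purohit, Schild and Wang [9] deduced that $\Theta(\log(1/\varepsilon))$ is the round complexity of $(1+\varepsilon)$-approximate matching in regular graphs of sufficiently large degree and size. These lower bounds use trees or graphs of large girth, where competing nodes receive independent additional information. Our Theorem 2 adapts the self-reduction of [8].

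That independence is absent from our main theorem. Two senders competing for one receiver both see about $D^4/N$ further senders, and this number can be nearly linear in $N$. We replace independence with an inequality for events that have large but uninformative overlaps. Its closest relative is Rudich's conjecture, proved by Kahn, Saks and Smyth [10], which concerns Boolean terms of which exactly one is almost always satisfied. Their theorem counts any shared variable as an overlap, so it does not give what is needed here.

### B. Contributions

All results concern $D$-out random graphs with publicly numbered receivers.

- *Closing the gap.* When $D/\sqrt N\to\infty$, a single-round algorithm with $k+1$ notifications per sender asymptotically attains the maximum matching fraction of a $k$-out random graph (Theorem 1).
- *A sharp scale for thinned algorithms.* When $D/\sqrt N\to0$, every algorithm with boundedly many notifications per sender asymptotically loses at least 1%, even if all addresses are public (Theorem 2).
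- *A converse for unrestricted messages.* When $D\le N^{1/2-c}$, every algorithm that works for arbitrary sender addresses loses a fraction $\varepsilon(c)>0$ (Theorem 3). The critical exponent in this model is therefore exactly $1/2$.

**Notation.** Limits are taken as $N\to\infty$, and $z_+=\max(z,0)$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. The squared Hellinger distance is $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $H^2\le\mathrm{KL}$ and $H^2\le2\,\mathrm{TV}$.

## II. System Model

### A. Mathematical abstraction

There are $N$ senders and a set $V=\{1,\dots,N\}$ of receivers. The neighborhood $\mathcal N_u\subseteq V$ of sender $u$ consists of the receivers for which it has data.

**Assumption 1.** The neighborhoods are independent. Each is a uniformly random subset of $V$ whose size is distributed as $D$. The law of $D$ may depend on $N$.

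**Definition 1.** A *single-round algorithm* has four stages.

- NOTIFY: each sender sends arbitrary messages to its neighbors.
- REQ: each receiver sends arbitrary messages to its neighbors.
- GRANT: each sender grants to at most one neighbor.
- ACCEPT: each receiver that has a grant accepts one.

Nodes know $N$, the law of $D$ and the numbering of $V$. They may use unlimited computation and both private and shared randomness.

The algorithm is *$k$-thinned* if each sender notifies at most $k$ receivers and grants only to one of these, while each receiver learns only its notifications and replies only to their authors.

Once the random strings are fixed, the grant of $u$ is a function of the addresses and neighborhoods of the senders that share a receiver with $u$. This includes, and exceeds, the two-hop information allowed in [1].

### B. Problem formulation

Let $L_N$ be the number of matched receivers.

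**Definition 2.** With *listed addresses*, the senders are numbered $1,\dots,N$, and the *matching fraction* is $\mathbb EL_N/N$. With *unlisted addresses*, the senders have distinct addresses in $\{1,\dots,N^3\}$, and the matching fraction is the minimum of $\mathbb EL_N/N$ over all address assignments. The assignment is made before the graph is drawn.

Unlisted addresses follow the usual convention for identifiers in distributed computing. The distinction is immaterial for algorithms that ignore sender addresses, such as the degree-biased algorithms of [1] and the relay algorithm below.

**Problem 1.** For which laws of $D$ can the matching fraction of a single-round algorithm tend to one?

## III. The relay algorithm

Thinning in [1] selects receivers uniformly. We instead make each sender select receivers that are served by one common decision maker.

Put $b=\lfloor\sqrt N\rfloor$ and split the first $b^2$ receivers into $b$ blocks of size $b$. The first receiver of each block is its *relay*. A sender is *eligible* for a block if it is adjacent to the relay and to at least $k$ other members of the block.

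**Definition 3** (Relay algorithm with parameter $k$).

- NOTIFY: A sender chooses uniformly among the blocks for which it is eligible, and stays silent if there is none. It chooses uniformly $k$ of its non-relay neighbors in that block, notifies them, and sends their numbers to the relay.
- REQ: Each relay computes a maximum matching among the edges reported to it and tells each matched sender its assigned receiver. Other receivers simply acknowledge their notifications.
- GRANT: Each sender that has an assigned receiver grants to it.
- ACCEPT: Every grant is accepted, since no two grants collide.

This algorithm is $(k+1)$-thinned, and its messages have $O(k\log N)$ bits.

## IV. Performance analysis of thinned algorithms

### A. Above the threshold

Let $m_k(n)$ be the mean size of a maximum matching, divided by $n$, in the $k$-out random graph with $n$ nodes on each side.

**Lemma 1.** For fixed $k$, $\liminf_{n\to\infty}m_k(n)\ge1-e^{2-k/4}$.

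*Proof.* Suppose the maximum matching has size at most $n-t$. By König's theorem there are a sender set $A$ and a receiver set $B$ with no edge between them and $|A|+|B|\ge n+t$. Put $s=\min(|A|,|B|)\ge t$. The larger set has size at least $n/2$, and its complement has size at most $s$.

There are at most $2(en/s)^{2s}$ such pairs for a given $s$. Each spans no edge with probability at most $e^{-k|A||B|/n}\le e^{-ks/2}$. For $t\ge ne^{2-k/4}$, the union bound is at most $2\sum_{s\ge t}e^{-2s}$, which tends to zero. ∎

In particular, the graph of Assumption 1 has a matching of mean size $N-o(N)$ whenever $D\to\infty$ in probability.

**Theorem 1.** Fix $k\ge1$. Under Assumption 1, the matching fraction of the relay algorithm is at least
$$1-P\{D<6k\sqrt N\}-10e^{-k/4}-o(1).$$
If $D/\sqrt N\to\infty$ in probability, it equals $m_k(b-1)+o(1)$.

*Proof.* Let $\pi$ be the probability that a sender is eligible for some block. By symmetry, such a sender reports a uniform block and a uniform $k$-subset of its non-relay members. Each relay therefore faces a $k$-out graph with $\mathrm{Bin}(N,\pi/b)$ senders and $b-1$ receivers. Adding a sender changes the maximum matching by at most one, so the matching fraction is within $1-\pi+o(1)$ of $m_k(b-1)$.

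Condition on $D=d=\lambda\sqrt N$ with $\lambda\ge6k$. Generate the neighborhood by drawing uniform receivers until $d$ distinct ones have appeared. For large $N$, the first $\lfloor d/2\rfloor$ draws miss all relays with probability at most $e^{-\lambda/3}$.

Otherwise, fix the first relay drawn. Each of the next $\lceil d/2\rceil$ draws finds a new non-relay member of its block with probability at least $(b-k)/N$, until $k$ have been found. The corresponding binomial variable has mean at least $\lambda/3\ge2k$. By Chernoff's bound it is below $k$ with probability at most $e^{-\lambda/24}$.

The sender is thus ineligible with probability at most $2e^{-\lambda/24}\le2e^{-k/4}$. Both claims follow, the first by Lemma 1. ∎

**Corollary 1.** If $D/\sqrt N\to\infty$ in probability and $k\to\infty$ sufficiently slowly, the matching fraction of the relay algorithm tends to one.

*Remark 1.* The limits of $m_k(n)$ are known [11], and for $k=2$ the limit is about $0.838$. Three notifications thus already beat 2CGS in the limit of Theorem 1.

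### B. Below the threshold

Both converses start with the following reduction.

*Remark 2.* Suppose $P\{D>\Delta\}\to0$. Condition on all random strings, and on the identities and neighborhoods of the senders of degree above $\Delta$. Choose an outcome in which there are $o(N)$ such senders and the mean matching size has fallen by at most $o(N)$. Ignore their grants.

What remains is a deterministic algorithm for $n=N-o(N)$ senders with i.i.d. neighborhoods of size at most $\Delta$. With $p=\Delta/N$, these satisfy
$$P\{T\subseteq\mathcal N_u\}\le p^{|T|}\qquad\text{for all }T\subseteq V.\tag{1}$$
Let $Z_v$ count the grants to $v$, and let $\varepsilon N$ be the mean number of receivers with $Z_v=0$. Since $\sum_vZ_v\le N$,
$$\sum_v\mathbb E|Z_v-1|\le2\varepsilon N.\tag{2}$$

**Lemma 2.** Let $Z$ count the occurrences among finitely many independent events. The most likely event fails with probability at most $3P\{Z\ne1\}$.

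*Proof.* Let $q$ be the probability of that event. It suffices to show that the probability that it fails and $Z=1$ is at most $2P\{Z\ne1\}$. If $q\ge1/2$, this probability is at most $P\{Z=2\}$.

If $q<1/2$, let $s$ be the sum of the odds of the events, each of which is below one. Then $P\{Z=1\}=sP\{Z=0\}$ and $P\{Z=2\}\ge\frac12(s^2-s)P\{Z=0\}$. The claim follows from $s\le2+s^2-s$. ∎

**Theorem 2.** Fix $k$. Under Assumption 1, suppose $D/\sqrt N\to0$ in probability. For large $N$, every $k$-thinned algorithm has matching fraction at most $0.99$, even with listed addresses.

*Proof.* Apply Remark 2 with $\Delta=o(\sqrt N)$, and put $\delta=Np^2=o(1)$. Let $I_v$ be the set of senders that notify $v$, together with their neighborhoods.

For any $h$ receivers, the variables $I_y$ are within $O(h^2\delta)$ of independent in total variation. Indeed, senders contribute independently, and by (1) the joint law of one sender's contributions is within $O(h^2p^2)$ of the product of its marginals. The same bound holds given the neighborhood of one sender, or given $I_v$ for one further receiver.

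For a uniform receiver $v$, we have $\mathbb E|I_v|\le k$. The probability that two members of $I_v$ notify a second common receiver is at most
$$\frac1N\sum_v\sum_{y\ne v}\Big(\sum_uP\{u\text{ notifies }v\text{ and }y\}\Big)^2\le k^2\delta.$$
Outside an event of probability $o(1)$, the grant decisions of the members of $I_v$ are therefore within $o(1)$ of independent given $I_v$.

Let $\sigma(v)$ be the member most likely to grant to $v$, given $I_v$. By Lemma 2 and (2), $\sigma(v)$ does grant to $v$ for all but $(6\varepsilon+o(1))N$ receivers on average. These receivers have distinct values of $\sigma$. Hence, on average, at most $(12\varepsilon+o(1))N$ senders fail to have exactly one preimage under $\sigma$.

Given $\mathcal N_u$, the events $\{\sigma(y)=u\}$ for the receivers $y$ notified by $u$ are within $o(1)$ of independent. Lemma 2 gives a guess $\sigma'(u)\in\mathcal N_u$, depending only on $u$ and $\mathcal N_u$, such that $\sigma(\sigma'(u))=u$ for all but $(36\varepsilon+o(1))N$ senders on average. The range of $\sigma'$ thus has mean size at least $(1-36\varepsilon-o(1))N$.

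The values $\sigma'(u)$ are independent, and each equals a given receiver with probability at most $p=o(1)$. By Jensen's inequality they miss at least $(1/e-o(1))N$ receivers on average. So $\varepsilon\ge1/(36e)-o(1)$, and $1/(36e)>0.01$. ∎

## V. Performance analysis of arbitrary algorithms

**Theorem 3.** For every $c>0$ there is $\varepsilon>0$ such that the following holds for all large $N$. Under Assumption 1, if $P\{D>N^{1/2-c}\}\le\varepsilon$, then every single-round algorithm with unlisted addresses has matching fraction at most $1-\varepsilon$.

**Corollary 2.** Let $D=\lfloor N^a\rfloor$ or $D\sim\mathrm{Bin}(N,N^{a-1})$, where $a\in(0,1]\setminus\{1/2\}$ is fixed. The maximum matching has mean size $N-o(N)$. With unlisted addresses, a single-round algorithm can attain matching fraction $1-o(1)$ if and only if $a>1/2$.

The proof of Theorem 3 has three steps. First, in a nearly perfect algorithm each receiver can name a short list that contains its partner. Second, whether a small group of senders serves a receiver can be decided while seeing very few of that receiver's neighbors. Third, such decisions are too nearly independent for exactly one group to be selected. The first and third steps both use Lemma 5.

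### A. Preliminaries

We may assume $c\le1/4$. Put
$$\Delta=N^{1/2-c},\quad p=\Delta/N,\quad\delta=Np^2=N^{-2c},\quad\theta=N^{-c/2},\quad r=\lceil5/c\rceil.$$
Suppose the theorem fails. Then, along a sequence $N\to\infty$, we have $P\{D>\Delta\}\to0$ and algorithms whose matching fraction tends to one.

Draw the sender addresses independently and uniformly. They are distinct with probability at least $1-1/N$. A sender that sees one address with two different neighborhoods abstains. Apply Remark 2, also fixing the addresses of the ignored senders.

The *type* $x$ of a sender is its address together with its neighborhood $\mathcal N_x$. The $n$ remaining senders have i.i.d. types with a law $\nu$ that satisfies (1) and $\nu(x)\le N^{-3}$. Let $S$ be the set of types present, whose members we also call senders. Let $\mathcal X_y$ be the set of types adjacent to $y$, and put $S_y=S\cap\mathcal X_y$. The grant of $x\in S$ is determined by $(S_y:y\in\mathcal N_x)$, and
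$$\sum_v\mathbb E|Z_v-1|=o(N).\tag{3}$$

We call this the *fixed model*. In the *product model*, each type $x$ belongs to $S$ independently with probability $1-e^{-n\nu(x)}$, and the same grant rule is used.

**Lemma 3.**

(a) If an event is decided by adaptively inspecting types of total $\nu$-measure $o(1)$, its probabilities in the two models differ by $o(1)$.

(b) For large $N$, the mean of a nonnegative function of $S_v$ in the fixed model is at most twice its mean in the product model.

(c) In either model, with probability $1-O(N^{-8})$, no two receivers and no two senders have more than $r$ common neighbors.

*Proof.* The product model is the support of independent Poisson counts with means $n\nu(x)$. Conditioning on a total of $n$ gives the fixed model. If an inspection covers measure $\beta$ and finds a total count $m$, its likelihood ratio is
$$\frac{P\{\mathrm{Pois}(n(1-\beta))=n-m\}}{P\{\mathrm{Pois}(n)=n\}}.$$
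For $\beta=o(1)$ this is at most $1+o(1)$, by Stirling's formula, which proves (b). Under the Poisson law, $m-n\beta$ has mean zero and variance $o(n)$. The ratio thus tends to one in probability, which proves (a). For (c), a union bound using (1) gives $2N^2\delta^{r+1}$. ∎

**Lemma 4.** Let $q_y\ge0$ satisfy $\max_yq_y=O(\theta)$ and $\sum_yq_y=O(\Delta)$. Then
$$\nu\Big\{x:\sum_{y\in\mathcal N_x}q_y>N^{-c/4}\Big\}=O(N^{-2}).$$

*Proof.* Fix an integer $m\ge8/c$. Expand the $m$th moment of the sum and group equal indices. By (1), a group of size $j$ contributes a factor at most $p\sum_yq_y^j=O(\delta\theta^{j-1})=O(\theta^j)$. The moment is therefore $O(\theta^m)$, and Markov's inequality applies. ∎

### B. Asymptotic independence

In the next lemma, the function $F_i$ sees only the sample points that fall in $B_i$. The sets $B_i$ may all overlap. The conclusion says that, if no point is visible to much of the total weight, pairs contribute about as much as they would under independence. This remains true after discarding outcomes on which $\sum_iF_i$ is large.

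**Lemma 5.** For each $N$, let $X_1,\dots,X_n$ be i.i.d. with any law $\nu$ on a finite set, where $N/2\le n\le N$. Put $S=\{X_1,\dots,X_n\}$. For $i$ in a finite index set, let $A_i\subseteq B_i$, and let $F_i\ge0$ be a function of $S\cap B_i$ that vanishes unless $A_i\subseteq S$. Put
$$w_i=\mathbb EF_i,\qquad Z=\sum_iF_i,\qquad\mu=\mathbb EZ,\qquad m_i=(\max F_i)\prod_{x\in A_i}n\nu(x).$$
Suppose that $\mu\le3$ and that, for some $\lambda\ge0$ and $1\le L=O(\log N)$:

(a) $\nu(B_i)\le N^{-c}$ and $|A_i|\log N\le L$ for all $i$;

(b) $\sum_im_i\le\mu e^L$;

(c) $\sum_{i:x\in B_i}w_i\le\lambda$ for all $x$ outside a set $\mathcal X_0$ with $n\nu(\mathcal X_0)\to0$.

Then, for fixed $\gamma\in(0,1/2]$ and any set $\mathcal P$ of ordered pairs of indices,
$$\sum_{\mathcal P}w_iw_j\le\frac{\mathbb E\big[\mathbf 1_{\{Z\le3\}}\sum_{\mathcal P}F_iF_j\big]}{(1-\gamma)^3}+C_0\,\mathbb E(Z-2)_++\frac{C_0}\gamma\mu^{5/3}(L\lambda)^{1/3}+o(1),\tag{4}$$
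where $C_0$ is an absolute constant.

*Proof.* Set $F_i$ to zero whenever $S$ meets $B_i\cap\mathcal X_0$. The total mean removed is at most $\mathbb E(Z-2)_++o(1)$. The left side of (4) falls by at most six times this amount, and the right side rises by at most $o(1)$. It thus suffices to treat the modified functions. We keep $\mu$ as an upper bound on $\sum_iw_i$ and drop indices with $w_i=0$. All integrals below are with respect to $\nu$.

*Step 1: information bounds.* Let $Q_i$ be the law of $(X_1,\dots,X_n)$ with density $F_i/w_i$. Put
$$M_i(t)=\mathbb E[F_i\mid X_1,\dots,X_t],\qquad\ell^i_t=M_i(t)/M_i(t-1),$$
with $\ell^i_t=1$ if $M_i(t-1)=0$. Given the past, $\ell^i_t$ is the density of $X_t$ under $Q_i$.

The *$i$-view* of the sequence replaces each term outside $B_i$ by a blank. The function $\ell^i_t$ is constant off $B_i$ and depends on the past only through its $i$-view.

Put $h^i_t=H^2(\ell^i_t,1)$ and $J_i=\mathbb E_{Q_i}\sum_th^i_t$. Let $P_i$ be the law that places the elements of $A_i$ at uniformly random distinct positions and fills the other positions from $\nu$. Its density is at least $\mathbf 1_{\{A_i\subseteq S\}}/\prod_{x\in A_i}n\nu(x)$, so $\mathrm{KL}(Q_i\|P_i)\le\log(m_i/w_i)$. Its conditional law at step $t$ is within $|A_i|/(n-t+1)$ of $\nu$ in total variation.

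The Hellinger triangle inequality and the chain rule for $\mathrm{KL}$ give
$$J_i\le2\log(m_i/w_i)+4|A_i|(1+\log n).$$
Using $\log(m_i/w_i)\le L+e^{-L}m_i/w_i$ together with (a) and (b), we obtain
$$\sum_iw_iJ_i\le12L\mu.\tag{5}$$

The law $Q_i$ is exchangeable, so $\ell^i_t$ is also the conditional density of $X_n$ given $X_1,\dots,X_{t-1}$. It is therefore a $Q_i$-martingale in $t$. Convexity gives $h^i_1\le J_i/n$. The martingale $\sigma_t=\int_{B_i}\ell^i_t$ starts at $\sigma_1\le2N^{-c}+2J_i/n$.

Let $o_i$ be the $Q_i$-probability that $\max_t\sigma_t>N^{-c/2}$ or $\sum_th^i_t>N^{c/4}/4$. The maximal inequality, Markov's inequality and (5) give $\sum_iw_io_i=o(1)$.

*Step 2: removing one overlap.* Fix $i,j$ and put $\alpha^i_t=\int_{B_i\setminus B_j}(\ell^i_t-1)$. By Cauchy–Schwarz,
$$(\alpha^i_t)^2\le2h^i_t\big(\sigma_t+\nu(B_i)\big).$$
Hence the *budget* $\sum_{s\le t}(\alpha^i_s)^2\le N^{-c/4}$ holds for all $t$, except with $Q_i$-probability at most $o_i$. While it holds, define the density
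$$g^i_t=\begin{cases}\ell^i_t&\text{on }B_i\setminus B_j,\\1&\text{on }B_i\cap B_j,\\1-\alpha^i_t/\nu(B_i^c)&\text{off }B_i.\end{cases}$$
From the first violation onward, set $g^i_t=1$ and $\alpha^i_t=0$. Let $\widetilde Q_i$ be the law with step densities $g^i_t$. Put
$$e_t=\int_{B_i\cap B_j}\big(\sqrt{\ell^i_t}-1\big)^2,\qquad\kappa_{ij}=\mathbb E_{Q_i}\sum_te_t.$$

While the budget holds, $H^2(\ell^i_t,g^i_t)\le9e_t$. Indeed, the overlap contributes $e_t$. Off $B_i$ both densities are constant, their masses differ by at most $2\sqrt{e_t}$, and the mass of $g^i_t$ is at least $1/2$.

For $0<u<1$, let $Q'$ follow $g^i_t$ until the first step at which the budget fails or $9\sum_{s\le t}e_s>u$. From that step onward it follows $\ell^i_t$. On every path, the product of the one-step Hellinger affinities of $Q'$ and $Q_i$ is at least $1-u/2$. Their overall affinity is then at least $1-u/2$, so $\mathrm{TV}(Q',Q_i)\le\sqrt u$.

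The laws $Q'$ and $\widetilde Q_i$ can be coupled to agree unless the switch occurs. The switch has $Q_i$-probability at most $o_i+9\kappa_{ij}/u$. Optimizing over $u$ gives
$$\mathrm{TV}(Q_i,\widetilde Q_i)\le11\kappa_{ij}^{1/3}+o_i.$$

Put $U^i_t=\prod_{s\le t}\ell^i_s/g^i_s$. Stopping when this likelihood ratio first falls below $1-\gamma$ shows that
$$\widetilde Q_i\big\{\min_tU^i_t<1-\gamma\big\}\le\big(11\kappa_{ij}^{1/3}+o_i\big)/\gamma.\tag{6}$$
Under $Q_i$, the density $\ell^i_t$ vanishes on $B_i\cap\mathcal X_0$. Thus (c) gives $\sum_jw_j\kappa_{ij}\le\lambda J_i+\mu n\nu(\mathcal X_0)$. By (5) and Hölder's inequality,
$$\sum_{i,j}w_iw_j\kappa_{ij}^{1/3}\le\mu^{5/3}(12L\lambda)^{1/3}+o(1).\tag{7}$$

*Step 3: imposing both functions together.* Define $g^j_t$, $\alpha^j_t$ and $U^j_t$ by exchanging $i$ and $j$. Let $\rho_t$ equal $g^i_t$ on $B_i$, equal $g^j_t$ on $B_j$, and equal
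$$1-\frac{\alpha^i_t+\alpha^j_t}{\nu((B_i\cup B_j)^c)}$$
elsewhere. The definitions agree on the overlap, and $\rho_t$ is a probability density for large $N$.

Let $R_{ij}$ be the law with step densities $\rho_t$. Its $i$-view has the same law as under $\widetilde Q_i$, and likewise for $j$. So (6) and its counterpart for $j$ hold under $R_{ij}$.

On $\{\rho_t>0\}$, put $f_t=g^i_tg^j_t/\rho_t$. Inspecting the four regions gives
$$f_t=1+O(|\alpha^i_t|+|\alpha^j_t|),\qquad\int f_t\rho_t=1+\int(g^i_t-1)(g^j_t-1)=1+O(|\alpha^i_t\alpha^j_t|).$$
Under $R_{ij}$, the conditional mean and second moment of $\log f_t$ are therefore $O((\alpha^i_t)^2+(\alpha^j_t)^2)$. The budgets and Doob's inequality show that $W_t=\prod_{s\le t}f_s$ stays above $1-\gamma$ with probability $1-o(1)$, uniformly in $i,j$.

Let $\mathcal G_{ij}$ be the event that $U^i_t,U^j_t,W_t\ge1-\gamma$ for all $t$. By (6) and (7), $\sum_{i,j}w_iw_jR_{ij}(\mathcal G_{ij}^c)$ is bounded by the last two terms of (4). On the support of $R_{ij}$ we also have
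$$M_i(t)M_j(t)=w_iw_j\,U^i_tU^j_tW_t\prod_{s\le t}\rho_s.\tag{8}$$

*Step 4: stopping.* Put $Z(t)=\sum_iM_i(t)$, and let $\tau$ be the first time that $Z(t)>3$, with $\tau=\infty$ if there is none. By (8) at $t=n$, the sum $\sum_{\mathcal P}w_iw_jR_{ij}(\mathcal G_{ij},\tau=\infty)$ is at most the first term on the right of (4).

For finite $\tau$, use (8) at time $t-1$ and the bound $\rho_t\le\ell^i_t+\ell^j_t+2$. This gives
$$\sum_{i,j}w_iw_jR_{ij}(\mathcal G_{ij},\tau=t)\le8\,\mathbb E\big[2Z(t-1)Z(t)+2Z(t-1)^2;\ \tau=t\big]\le288\,\mathbb E[Z(t)-2;\ \tau=t].$$
By optional stopping, the sum over $t$ is at most $288\,\mathbb E(Z-2)_+$. Adding the three contributions proves (4). ∎

### C. Receivers have short lists

A system of *lists* assigns to each receiver a set $\Lambda_v\subseteq S_v$ that is a function of $S_v$. Call $v$ *good* if exactly one member of $\Lambda_v$ grants to it, and *bad* otherwise. The granting member is the *partner* of a good receiver. Distinct good receivers have distinct partners.

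**Lemma 6.** For every sufficiently large constant $K$ and all large $N$, there are lists of size at most $K$ such that, in the product model, the mean number of bad receivers is at most $K^{-16}N$.

*Proof.* Work first in the fixed model, and condition on the senders adjacent to $v$ and their types. The other senders are i.i.d. with law $\nu$ conditioned to avoid $\mathcal X_v$. This law is at most $2\nu$.

Call the conditioning *regular* if:

- the types adjacent to $v$ are distinct and number at most $N/4$;
- no other receiver is adjacent to more than $r$ of them;
- the conditional mean of $|Z_v-1|$ is at most $\varepsilon_N$.

By (3) and Lemma 3(c), we can choose $\varepsilon_N\to0$ so that a uniform receiver is regular with probability $1-o(1)$. The estimates below hold along every sequence of regular conditionings, and hence uniformly.

For $x\in S_v$, let $F_x$ indicate that $x$ grants to $v$, and let $w_x$ be its conditional mean. The function $F_x$ sees only the set $B_x$ of types adjacent to $\mathcal N_x\setminus\{v\}$, which has measure at most $2\delta$.

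We apply Lemma 5 twice, with all $A_i$ empty, $\gamma=1/2$, and $\mathcal P$ the set of pairs of distinct indices. In both applications the functions are indicators whose sum $Z$ is at most $Z_v$. Since $Z(Z-1)\le3(Z-1)_+$ for $Z\le3$, inequality (4) becomes
$$\mu^2-\mu\max_iw_i\le2C_0\mu^{5/3}(L\lambda)^{1/3}+o(1).\tag{9}$$

*Very small weights.* Take the senders with $w_x\le\theta$. If their total weight is at least $1/N$, condition (b) holds with $L=2\log N$. For $y\ne v$, let $q_y$ be the total weight of those adjacent to $y$. Then $q_y\le r\theta$ and $\sum_yq_y=O(\Delta)$. Lemma 4 gives (c) with $\lambda=N^{-c/4}$. By (9), the total weight of these senders is $o(1)$.

*Intermediate weights.* Fix $a\in(0,1]$. Take the senders with $\theta<w_x\le a$, and suppose that their total weight $w$ is at least $2a$. Split them into at most $w/a+1$ groups, each of weight at most $2a$. For each group, take the maximum of its functions $F_x$ and the union of its sets $B_x$.

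The new total mean is $\mu=w-o(1)$, because the loss is at most $\mathbb E(Z_v-1)_+$. Thus (b) holds with $L=\log(3/a)$. There are at most $3/\theta$ senders in all, so each union has measure at most $6\delta/\theta\le N^{-c}$.

Together these senders have at most $3\Delta/\theta$ neighbors. By (1), the types adjacent to more than $r$ of these neighbors have measure at most $2(3\delta/\theta)^{r+1}=o(1/N)$. Every other type is seen by at most $r^2$ groups, so (c) holds with $\lambda=2r^2a$. Dividing (9) by $\mu^2$ now gives $\mu=O(r^2a\log(3/a))$.

Consequently, for some constant $C_1=C_1(c)$, every fixed $a$ and all large $N$,
$$\sum_{x:w_x\le a}w_x\le C_1a\log(3/a).\tag{10}$$
Let $\Lambda_v=\{x:w_x>2^{-m}\}$ when the conditioning is regular, and let $\Lambda_v$ be empty otherwise. Applying (10) at $a=1,\frac12,\dots,2^{-m}$ shows that $|\Lambda_v|=O(m^2)$. It also shows that a uniform receiver is bad with probability $O(m2^{-m})+o(1)$. Take $m=\lceil20\log_2K\rceil$.

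Finally, whether $v$ is good is decided by inspecting $\mathcal X_v$ and then the types adjacent to the neighbors of $\Lambda_v$. These have total measure at most $(1+K\Delta)p=o(1)$. Lemma 3(a) transfers the bound to the product model. ∎

### D. Resampling the neighbors of one receiver

In this subsection we work in the product model. Fix the lists of Lemma 6, and put $\eta=K^{-16}$ and $M=K^5$. For a sender $x$, let $J(x)=\{y:x\in\Lambda_y\}$. Call $x$ *unpaired* if it is not the partner of any receiver. Since $\mathbb E|S|\le N$, the mean number of unpaired senders is at most $\eta N$.

**Definition 4.** A sender $x\in S_v$ is *$v$-light* if $|J(x)\setminus\{v\}|\le M$. Two senders are *$v$-linked* if both belong to $\Lambda_y$ for some $y\ne v$. A *$v$-cluster* is a connected component of the $v$-light senders under this relation. It is *small* if it has at most $M$ members. The *closure* of a cluster $C$ is
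$$A=C\cup\bigcup_{x\in C}\ \bigcup_{y\in J(x)\setminus\{v\}}\Lambda_y.$$

For any set $A$ of types, put
$$\mathcal N_A=\bigcup_{x\in A}\mathcal N_x,\qquad B_v(A)=A\cup\bigcup_{y\in\mathcal N_A\setminus\{v\}}\mathcal X_y.$$
The set $S\cap B_v(A)$ determines which members of $A$ are present. It determines $J(x)\setminus\{v\}$ for each $x\in A$, and the lists of those receivers. Hence it determines whether $C$ is a small $v$-cluster with closure $A$. It also determines the grant of every present member of $A$ that is not adjacent to $v$.

For deterministic sets $C\subseteq A$, let $\xi^v_{C,A}$ indicate that $C$ is a small $v$-cluster with closure $A$ and contains the partner of $v$. Define
$$\varphi^v_{C,A}=\mathbb E\big[\xi^v_{C,A}\mid S\cap B_v(A)\big].$$
This vanishes unless $C$ is a small $v$-cluster with closure $A$.

**Lemma 7.** For every sufficiently large constant $K$ and all large $N$, some receiver $v$ satisfies
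$$\mathbb E\Big[1-\sum_{C,A}\xi^v_{C,A}\Big]+\sum_{C,A}\mathbb E\big|\varphi^v_{C,A}-\xi^v_{C,A}\big|\le K^{-2}.\tag{11}$$

*Proof.* We show that the sum of the left side over $v$ is $O(rK^{-3}N)$. All counts are made on the event of Lemma 3(c). They are always at most $N(1+|S|)$, so the complementary event contributes $o(1)$.

*Partners lie in small clusters.* At most $KN/M$ senders have $|J(x)|>M$. Each list contains at most $K^2$ pairs, and each pair has at most $r$ common neighbors. So there are at most $K^2rN$ choices of a receiver $v$ and a $v$-linked pair in $S_v$. A cluster that is not small contains at least $M$ such pairs. The first term of (11) therefore sums to at most $(\eta+K/M+K^2r/M)N$.

We also record the following bound. If $|J(x)|\le M+1$, then
$$x\text{ is }v\text{-linked to another member of }S_v\text{ for at most }(M+1)Kr\text{ receivers }v.\tag{12}$$

*Spoiled clusters are rare.* Call a $v$-cluster $C$ *spoiled* if, for some $x\in C$ and $y\in J(x)\setminus\{v\}$, one of the following holds:

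- $y$ is bad;
- the partner of $y$ lies in $S_v$ and is not $v$-light.

We count the receivers $v$ whose partner lies in a spoiled cluster. In the first case, $x$ is the partner of $v$ or is $v$-linked to another member of $S_v$. By (12), each bad $y$ accounts for at most $K(1+(M+1)Kr)$ receivers.

In the second case there are at most $KN/M$ choices of $y$. The receiver $v$ is a common neighbor of its partner and another member of $\Lambda_y$, which leaves at most $Kr$ choices. The mean total over both cases is $O(rK^{-3}N)$.

*A change of service forces an unpaired sender.* Fix $v,C,A$, and write $\xi,\varphi$ for the corresponding functions. Obtain $S'$ from $S$ by independently resampling all types outside $B_v(A)$. Then
$$\mathbb E|\varphi-\xi|=2\,\mathbb E\big[\xi(S)(1-\xi(S'))\big].$$
Suppose that $\xi(S)=1$, that $\xi(S')=0$, and that $C$ is not spoiled in $S$. We claim that some member of $C$ is unpaired in $S'$.

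Otherwise, the members of $C$ are partners in $S'$ of $|C|$ distinct receivers other than $v$. Let $y$ be one of them. It has the same list in $S$, and it is good in $S$. Let $x'\in A$ be its partner in $S$.

If $x'$ were not adjacent to $v$, it would also grant to $y$ in $S'$. This is impossible, because the partner of $y$ in $S'$ lies in $C\subseteq\mathcal X_v$. So $x'\in S_v$. Since $C$ is not spoiled, $x'$ is $v$-light, and hence $x'\in C$.

In $S$, these $|C|$ receivers and $v$ then have distinct partners in $C$. This contradiction proves the claim.

The sets $S$ and $S'$ are conditionally i.i.d. given $S\cap B_v(A)$. It thus remains to bound
$$\mathbb E\sum_{x\text{ unpaired}}\ \sum_v\ \sum_{(C,A):\,x\in C}\varphi^v_{C,A}.\tag{13}$$
For each $x$ and $v$, at most one term is nonzero, and that term is at most one. By (12), the terms with $v\in J(x)$ or $|C|\ge2$ contribute at most $(M+1)(1+Kr)\eta N$.

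*The remaining terms.* Here $C=\{x\}$, $v\in\mathcal N_x\setminus J(x)$ and $|J(x)|\le M$. The closure is $A(x)=\{x\}\cup\bigcup_{y\in J(x)}\Lambda_y$. For deterministic $A\ni x$, put
$$t_{v,A}=P\{x\in\Lambda_v\mid S\cap B_v(A)\},$$
so that $\varphi^v_{\{x\},A}\le t_{v,A}$. Define
$$T_x=\mathbf 1_{\{x\in S,\ |J(x)|\le M\}}\sum_{v\in\mathcal N_x\setminus J(x)}t_{v,A(x)}.$$

To bound $\mathbb ET_x^2$, fix distinct $v,v'\in\mathcal N_x$ and a set $A\ni x$. Let $\mathcal E_A$ be the event that
$$x\in S,\qquad|J(x)\setminus\{v,v'\}|\le M,\qquad\{x\}\cup\bigcup_{y\in J(x)\setminus\{v,v'\}}\Lambda_y=A.$$
Let $B^\circ$ consist of $A$, the types adjacent to $\mathcal N_A\setminus\{v,v'\}$, and $\mathcal X_v\cap\mathcal X_{v'}$. The event $\mathcal E_A$ is determined by $S\cap B^\circ$.

We have $B^\circ\cap\mathcal X_v=B_v(A)\cap\mathcal X_v$, and $\Lambda_v$ depends only on $S_v$. Hence $t_{v,A}=P\{x\in\Lambda_v\mid S\cap B^\circ\}$, and likewise for $v'$. Given $S\cap B^\circ$, the sets $S_v$ and $S_{v'}$ are independent. Therefore
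$$\mathbb E[\mathbf 1_{\mathcal E_A}t_{v,A}t_{v',A}]=P\{\mathcal E_A,\ v\in J(x),\ v'\in J(x)\}.$$
For $v=v'$, the same formula holds with "$\le$", by $t_{v,A}^2\le t_{v,A}$ and conditioning on $S\cap B_v(A)$. Summing over $A,v,v'$ gives
$$\mathbb ET_x^2\le\mathbb E\big[|J(x)|^2;\ x\in S,\ |J(x)|\le M+2\big]\le(M+2)^2P\{x\in S\}.$$
By Cauchy–Schwarz, the remaining terms of (13) total at most $(M+2)\sqrt\eta\,N=O(K^{-3}N)$. ∎

### E. Proof of Theorem 3

Fix a large constant $K$ and a receiver $v$ satisfying (11). In the product model, $\omega=S\setminus S_v$ is independent of $S_v$. For each triple $i=(\omega,C,A)$ of deterministic sets, define two functions of $S_v$:
$$F_i=P(\omega)\,\varphi^v_{C,A}(\omega\cup S_v),\qquad G_i=P(\omega)\,\xi^v_{C,A}(\omega\cup S_v).$$
Here $P(\omega)$ is the probability of $\omega$ in the product model. Discard the triples for which $F_i$ vanishes identically. The remaining ones have $|C|\le M$ and $|A|\le s$, where $s=M+M^2K$.

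Now give $S_v$ its law in the fixed model, and put $w_i=\mathbb EF_i$, $Z=\sum_iF_i$ and $\mu=\mathbb EZ$. We have $\sum_iG_i\le1$. By (11) and Lemma 3(b),
$$\mathbb E|Z-1|\le2K^{-2},\qquad\sum_i\mathbb E|F_i-G_i|\le2K^{-2}.\tag{14}$$
For each $\omega$, a sender lies in at most one cluster. Hence
$$\sum_{i:x\in C}w_i\le P\{x\in S\}\le N^{-2}.\tag{15}$$

We check the hypotheses of Lemma 5 with $A_i=A\cap\mathcal X_v$ and $B_i=B_v(A)\cap\mathcal X_v$. First, $\nu(B_i)\le p\le N^{-c}$. Next, $F_i\le P(\omega)$, and $F_i$ vanishes unless $C\subseteq A_i\subseteq S_v$ and $A\setminus A_i\subseteq\omega$. Therefore
$$\sum_im_i\le2^s(1+n)^s\,\mathbb E(1+|\omega|)^s=N^{O(1)}.$$
So (a) and (b) hold with $L=O(\log N)$.

For (c), put $q_y=\sum_{i:y\in\mathcal N_A}w_i$ for $y\ne v$, and put $q_v=0$. Then $\sum_yq_y=O(\Delta)$. A type in $B_i$ either lies in $C$ or is adjacent to $\mathcal N_A\setminus\{v\}$. By (15),
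$$\sum_{i:x\in B_i}w_i\le N^{-2}+\sum_{y\in\mathcal N_x}q_y.\tag{16}$$

Let $Y$ be any set of at most $N^{1/4}$ receivers. By (1), the probability that some member of $\omega\cup S_v$ has more than $r$ neighbors in $Y$ is at most $2N(|Y|p)^{r+1}=O(N^{-4})$. Otherwise, every closure has at most $sr$ neighbors in $Y$. Since there are at most $n$ clusters,
$$\sum_{y\in Y}q_y\le sr\mu+o(1).$$
As $\theta N^{1/4}\to\infty$, the set $Y^*=\{y:q_y>\theta\}$ has size $O(1/\theta)$.

The types adjacent to both $v$ and $Y^*$ have measure at most $p^2|Y^*|=o(1/N)$. Put these in $\mathcal X_0$, together with the exceptional types of Lemma 4 for the weights $q_y\mathbf 1_{\{y\notin Y^*\}}$. Types outside $\mathcal X_v$ belong to no $B_i$. Thus (16) gives (c) with $\lambda=2N^{-c/4}$, and $L\lambda\to0$.

Let $\mathcal P$ be the set of pairs of triples whose sets $C$ are disjoint. By (15), the other pairs have total weight at most $N^{-2}M\mu$. Hence
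$$\sum_{\mathcal P}w_iw_j\ge(1-2K^{-2})^2-o(1).$$

On the other hand, $G_i>0$ implies that $C$ meets $\Lambda_v$. For a given $S_v$, assign each such $i$ to one element of $C\cap\Lambda_v$. There are at most $K$ classes, and no pair within a class belongs to $\mathcal P$. By Cauchy–Schwarz,
$$\sum_{\mathcal P}G_iG_j\le\Big(1-\frac1K\Big)\Big(\sum_iG_i\Big)^2\le1-\frac1K.$$
On $\{Z\le3\}$, replacing the $G_i$ by the $F_i$ adds at most $4\sum_i|F_i-G_i|$ to this sum. Lemma 5 with $\gamma=K^{-2}$, together with (14), now yields
$$(1-2K^{-2})^2\le\frac{1-K^{-1}+8K^{-2}}{(1-K^{-2})^3}+2C_0K^{-2}+o(1).$$
The left side is $1-O(K^{-2})$. The right side is $1-K^{-1}+O(K^{-2})+o(1)$, with an absolute implied constant. This is a contradiction for large $K$ and $N$. ∎

*Remark 3.* The exponent $1/2$ does not depend on the public numbering of the receivers. If all degrees are at least $2\sqrt{N\log N}$, two given senders have no common neighbor with probability at most $N^{-4}$. With unlimited messages, every sender then learns the whole graph with high probability. Theorem 3 remains true when the numbering is withheld, since this only restricts the algorithms.

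*Remark 4.* Theorem 3 is not proved for listed addresses. Lemma 5 uses exchangeability of the senders, and a public list of senders destroys this. With listed addresses, the converse established here is Theorem 2.

## VI. Conclusion

For $D$-out random graphs with numbered receivers and unlisted sender addresses, the critical degree exponent for closing the gap to maximum matching in one round is $1/2$. Above it, relays close the gap with few short messages. Below it, a constant loss survives unlimited messages and shared randomness. For algorithms with a bounded number of notifications, the transition occurs at order $\sqrt N$, whether or not sender addresses are listed.

The results are asymptotic, and the proof of Theorem 3 gives no useful numerical value of $\varepsilon(c)$. For unrestricted algorithms, the window $N^{1/2-o(1)}\le D=O(\sqrt N)$ and the case of listed addresses remain open, as does the critical exponent for two or more rounds.
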